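# Less Exploration Is Enough: Optimal Regret When Only the Noise-Gap Ratio Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Lu (2023) introduced the class $\Psi(\gamma)$ of bandits whose subGaussian constant is at most $\gamma$ times the smallest gap. Their policy for this class forces about $2\gamma^2\log T$ pulls of every arm. We determine how far this can be reduced.

If only the *standard deviations* are assumed to be at most $\gamma$ times the smallest gap, the optimal number of pulls is asymptotically $\log T/\log(1+\gamma^{-2})$. It is the same for every sub-optimal arm of every instance. We find the normalized minimax regret of this class up to an additive $O(K(1+\gamma^2))$, for all $K$, $\gamma$ and $T$.

On $\Psi(\gamma)$ itself we identify the exact minimax constant. It is below $2\gamma^2$ for every $\gamma$, by a factor that tends to $4$ as $\gamma\to\infty$ and to $1$ as $\gamma\to0$. No policy that adds a deterministic bonus to the empirical mean obtains any of this improvement.

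## 1 Introduction

Logarithmic regret requires prior knowledge, which usually takes the form of a noise level. Chen and Lu (2023) proposed describing the difficulty of the task instead. Their class $\Psi(\gamma)$ bounds the ratio of noise to gap and says nothing about the location or scale of the rewards. They pair it with UCB$^\infty$, which forces $(2+\delta)\gamma^2\log t$ pulls of each arm and otherwise plays greedily. They leave the minimax regret of this class undetermined, and they regard the constant $2$ as best possible because of the bound of Lai and Robbins (1985).

That bound uses an alternative in which a sub-optimal arm barely overtakes the best one. Such an alternative has a huge noise-gap ratio, so it lies outside the class. On the other hand, a policy that knows only $\gamma$ must guard against alternatives at every scale. We work out the net effect.

**Outline of Contributions.** Put
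$$\kappa=\log(1+\gamma^{-2}),\qquad\text{so that}\qquad \gamma^2\le 1/\kappa\le\gamma^2+\tfrac12 .$$
Let $\mathcal V(\gamma)\supset\Psi(\gamma)$ be the class obtained by replacing subGaussian constants with standard deviations.

- Theorem 1 shows that $(1+o(1))\log T/\kappa$ pulls of each sub-optimal arm are necessary and sufficient on every instance of $\mathcal V(\gamma)$. For large $\gamma$ this halves the exploration of UCB$^\infty$ while allowing heavy tails.
- Theorem 2 gives the minimax regret of $\mathcal V(\gamma)$ up to a term that does not depend on $T$.
- Theorem 3 gives the exact minimax constant of $\Psi(\gamma)$. It is at least $\gamma^2/2$, and equals $\gamma^2/2+O(\gamma)$ for large $\gamma$.
- Theorem 4 shows that empirical means with deterministic bonuses cannot go below $2\gamma^2$.

The main tool is an index that needs no scale parameter. With $n$ samples, its exponents for underestimating and for overestimating a mean by one gap can be any two numbers adding up to $n\kappa$. Underestimating the best arm is the expensive error, so our policy assigns almost the whole sum to it.

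**Limitation.** We treat the scale-free member ($s=1$) of Chen and Lu's family $\Psi^s$. The subGaussian constant is given by a variational formula, and the policies approaching it come from a compactness argument. Absolute constants in remainder terms are not optimized, and we report no experiments.

**Takeaway for practitioners.** Retuning the bonus cannot improve the worst-case constant of UCB$^\infty$. The gain comes from using the spread of the samples as well as their mean.

## 2 Formalism

**Notation.** We write $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The point mass at $x$ is $\delta_x$. The letter $C$ denotes absolute constants that may change between occurrences. Throughout, $K\ge2$ and $\gamma>0$.

### 2.1 Stochastic MAB

An instance $\phi=(P_1,\dots,P_K)$ has means $\mu_a$ and a unique optimal arm $\ast$. The gaps $\Delta_a=\mu_\ast-\mu_a$, $a\neq\ast$, have minimum $\Delta_{\min}$ and maximum $\Delta_{\max}$. Policies may be randomized. Let $N_a(T)$ count the pulls of arm $a$ in $T$ rounds, and set
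$$S_T=\sum_{a\ne\ast}N_a(T),\qquad R_T=\sum_{a\ne\ast}\Delta_a\,\mathbb E N_a(T).$$
A policy is *anytime* if it does not use $T$. An anytime policy is *consistent* on a class if $R_T=o(T^\varepsilon)$ for every $\varepsilon>0$ and every instance of the class.

### 2.2 Environment Class and Prior Knowledge

A law with mean $\mu$ is $\sigma$-subGaussian if $\mathbb Ee^{u(X-\mu)}\le e^{\sigma^2u^2/2}$ for all real $u$.

**Definition 1.** $\Psi_K(\gamma)$ consists of the $K$-armed instances in which every arm is $\gamma\Delta_{\min}$-subGaussian. $\mathcal V_K(\gamma)$ consists of those in which every arm has variance at most $\gamma^2\Delta_{\min}^2$.

Both classes are closed under rescaling, so worst-case regret has to be normalized. For a class $\mathcal K$ define
$$M_T(\mathcal K)=\inf_\pi\sup_{\phi\in\mathcal K}\frac{R_T(\phi,\pi)}{\Delta_{\max}(\phi)} .$$
We will repeatedly use
$$\frac{\Delta_{\min}}{\Delta_{\max}}\,\mathbb ES_T\le\frac{R_T}{\Delta_{\max}}\le\mathbb ES_T. \tag{1}$$

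### 2.3 A Scale-Free Index

Fix $g>0$ and put $\rho=g^2/(1+g^2)$. For samples $X_1,\dots,X_n$ and a level $m\in\mathbb R$, let
$$W(m)=\inf_{c>0}\ \max_{0\le w\le1}\ \prod_{i=1}^n\Big(1-w+\frac w\rho\big(1-c(X_i-m)\big)_+^2\Big).$$
This function is nondecreasing in $m$. For $x\ge0$, the index is
$$U^g_{n,x}=\sup\{m:W(m)<e^x\}\in[-\infty,\infty].$$

**Lemma 1.** *Let $r>0$, and let the samples be i.i.d. with mean $\mu$ and variance at most $g^2r^2$. Then*
$$\mathbb P(U^g_{n,x}<\mu-r)\le e^{-x},\qquad \mathbb P(U^g_{n,x}>\mu+r)\le e^{x}(1+g^{-2})^{-n}.$$

*Proof.* Let $c_0=(1-\rho)/r$ and $Y_i=X_i-m$. For $m=\mu-r$,
$$\mathbb E(1-c_0Y_i)^2\le\rho^2+(1-\rho)^2g^2=\rho .$$
The first event implies $W(\mu-r)\ge e^x$. Taking $c=c_0$ and applying Fact B.1 gives the first bound.

Now let $m=\mu+r$ and $v_i=(1+c_0Y_i)_+$. The same calculation gives $\mathbb Ev_i^2\le\rho$. For any $c>0$, put $u_i=(1-cY_i)_+$ and $w=c_0/(c+c_0)$. Since
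$$w(1-cY_i)+(1-w)(1+c_0Y_i)=1,$$
we have $wu_i+(1-w)v_i\ge1$. By Cauchy–Schwarz,
$$\Big(1-w+\frac{wu_i^2}\rho\Big)\Big(\frac{(1-w)v_i^2}\rho+w\Big)\ge\frac{\big((1-w)v_i+wu_i\big)^2}{\rho}\ge\frac1\rho. \tag{2}$$
Multiply over $i$. Because $c$ was arbitrary,
$$W(\mu+r)\cdot\max_{0\le w'\le1}\prod_{i=1}^n\big(1-w'+w'v_i^2/\rho\big)\ge\rho^{-n}.$$
The second event implies $W(\mu+r)<e^x$, so the displayed maximum exceeds $\rho^{-n}e^{-x}$. Fact B.1 finishes the proof. ∎

For $0<\theta\le1$, let $\hat m^\theta$ be the index with $g=\gamma/\theta$ and $x=\frac n2\log(1+g^{-2})$. Concavity gives $\log(1+\theta^2\gamma^{-2})\ge\theta^2\kappa$. So for $n$ samples of any arm of an instance in $\mathcal V_K(\gamma)$, and for either sign,
$$\mathbb P\big(\pm(\hat m^\theta-\mu_a)>\theta\Delta_{\min}\big)\le e^{-\theta^2\kappa n/2}. \tag{3}$$

### 2.4 The Policy

Each arm has an i.i.d. sequence of samples. To *read $n$ samples* means to use the first $n$ terms, pulling the arm only for those not yet seen. The routines below share these sequences.

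> **Algorithm 1: Halve$(n)$.** Start with all arms. For $j=1,\dots,\lceil\log_2K\rceil$, read $n+j\lceil36/\kappa\rceil$ samples of each remaining arm, and keep the $\lceil K/2^j\rceil$ arms with the largest $\hat m^{1/3}$. Return the last arm.

> **Algorithm 2: Certify$(L)$**, for $L\ge2$, with an index family $U$ and a rate $\xi>0$.
> 1. Put $n=\lceil L/\xi\rceil$ and $\ell=\text{Halve}(n)$.
> 2. Read $n'=\lceil8L^2(L+\log K)/\kappa\rceil$ samples of $\ell$, and let $m_\ell$ be their $\hat m^{1/(2L)}$.
> 3. Take the arms $a\ne\ell$ in order. For $j=1,2,\dots$, read $n_j=n+j\lceil2/\xi\rceil$ samples of $a$, and discard $a$ as soon as its index $U_{n_j,L+j}$ is below $m_\ell$. Allow at most $KL$ comparisons in total.
> 4. If every $a\ne\ell$ was discarded, return $\ell$. Otherwise return $\text{Halve}(\lceil18L/\kappa\rceil)$.

On $\mathcal V_K(\gamma)$ we use
$$U=U^{\gamma/(1-1/L)},\qquad \xi=(1-1/L)^2\kappa. \tag{4}$$

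With a known horizon, the policy runs Certify once and then plays its output until time $T$. The anytime policy works in epochs $i=1,2,\dots$. In epoch $i$ it runs Certify$(L_0+i^2)$, reusing earlier samples. It then plays the output for $\lceil e^{i^2}\rceil$ rounds and ignores those rewards. With (4) we take $L_0=2$.

## 3 Regret Analysis

The lower bounds for $\mathcal V_K(\gamma)$ rest on the fact that any arm may be hiding a large prize.

**Lemma 2.** *Let $\phi\in\mathcal V_K(\gamma)$, $a\ne\ast$ and $0<\rho<e^{-\kappa}$. Form $\phi'$ by replacing $P_a$ with $\rho P_a+(1-\rho)\delta_B$. For large $B$, the instance $\phi'$ belongs to $\mathcal V_K(\gamma)$ and has optimal arm $a$. Its ratio $\Delta_{\min}/\Delta_{\max}$ tends to $1$ as $B\to\infty$. For every policy and every $f\ge0$,*
$$\mathbb E_{\phi'}f(N_a(T))\ge\mathbb E_\phi\big[\rho^{N_a(T)}f(N_a(T))\big]. \tag{5}$$

*Proof.* All gaps of $\phi'$ equal $(1-\rho)B+O(1)$. Arm $a$ has variance $\rho(1-\rho)B^2+O(B)$, and the other variances are unchanged. Membership follows from $\rho/(1-\rho)<\gamma^2$.

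Couple the two instances by independently replacing each reward of arm $a$ with $B$, with probability $1-\rho$. Given the run on $\phi$, no observed reward is replaced with probability $\rho^{N_a(T)}$. In that case the two runs coincide. ∎

### 3.1 Distribution-dependent regret

**Theorem 1.** *(a) Every policy consistent on $\mathcal V_K(\gamma)$ satisfies, on every instance of this class and for every $a\ne\ast$,*
$$\liminf_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\ge\frac1\kappa .$$
*(b) The anytime policy satisfies, on every such instance, for every $a\neq\ast$ and every $T$,*
$$\mathbb EN_a(T)\le\frac{\log T}\kappa+CK(1+\gamma^2)\big(1+\sqrt{\log T}\big).$$

Part (a) is proved in Section 4 and part (b) in Appendix C.1.

**Remark.** The optimal rate depends on neither the gap nor the law of the arm. A noiseless arm that is far behind needs as many pulls, to first order, as the closest competitor.

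### 3.2 Minimax regret

**Theorem 2.** *Let $H=(K-1)/\kappa$. For all $K$, $\gamma$ and $T\ge1$,*
$$H\log\frac TH-\frac H2\ \le\ M_T(\mathcal V_K(\gamma))\ \le\ H\log_+\frac TH+CK(1+\gamma^2).$$

The upper bound is proved in Appendix C.1. For the lower bound, the usual comparison of two instances loses a term of order $H\log\log T$. We avoid this loss by also charging the alternative instance for its own exploration.

*Proof of the lower bound.* Fix a policy with worst-case normalized regret $G$. Put $y(\phi)=\mathbb E_\phi\min(S_T,T/3)$, and let $y_0$ be its infimum over $\mathcal V_K(\gamma)$.

Take an instance $\phi$, write $y=y(\phi)$, and let $E=\{S_T\le T/3\}$. Then $\mathbb P_\phi(E)\ge1-3y/T$. Also $\mathbb E_\phi[S_T\mid E]\le y$ whenever $\mathbb P_\phi(E)>0$. Fix $0<\rho<e^{-\kappa}$. Averaging over the sub-optimal arms and applying Jensen's inequality gives an arm $a\ne\ast$ with
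$$\mathbb E_\phi\big[\rho^{N_a(T)}\mathbf 1_E\big]\ge(1-3y/T)\,\rho^{y/(K-1)} .$$
On the instance $\phi'$ of Lemma 2 we have $S_T=T-N_a(T)$. By (5),
$$\mathbb E_{\phi'}S_T=y(\phi')+\mathbb E_{\phi'}\big(2T/3-N_a(T)\big)_+\ge y_0+(T/3-y)\,\rho^{y/(K-1)}.$$
Use (1), and let $B\to\infty$, $\rho\uparrow e^{-\kappa}$ and $y\to y_0$, in that order. Since $y_0e^{-y_0/H}\le H/e$,
$$G\ge y_0+\frac T3e^{-y_0/H}-\frac He\ge H\log\frac T{3H}+H-\frac He .$$
The last step minimizes over all real $y_0$. Finally, $\log3+1/e-1<1/2$. ∎

### 3.3 Minimax regret with subGaussian rewards

Let $\mathcal G^+(\gamma)$ be the set of laws that have a mean $D>0$ and are $\gamma D$-subGaussian. Let $\mathcal G^-(\gamma)$ be the set of their reflections about zero. Define
$$\kappa_\Psi=\inf\big\{\mathrm{KL}(P\|Q):P\in\mathcal G^-(\gamma),\ Q\in\mathcal G^+(\gamma)\big\}.$$

**Theorem 3.** *(a) For fixed $K$ and $\gamma$,*
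$$\lim_{T\to\infty}\frac{M_T(\Psi_K(\gamma))}{\log T}=\frac{K-1}{\kappa_\Psi}.$$
*For each $0<\xi<\kappa_\Psi$, some anytime policy has $\mathbb EN_a(T)\le\log T/\xi+O(\sqrt{\log T})$ for all $a\ne\ast$, uniformly over $\Psi_K(\gamma)$.*

*(b) For every $\gamma$, we have $\gamma^2/2\le1/\kappa_\Psi\le1/\kappa$ and $1/\kappa_\Psi<2\gamma^2$. Moreover,*
$$\frac1{\kappa_\Psi}=\frac{\gamma^2}2+O(\gamma)\quad(\gamma\to\infty),\qquad \frac1{\kappa_\Psi}\sim2\gamma^2\quad(\gamma\to0).$$

The proof is in Appendix C.2.

A *deterministic-bonus policy* maximizes the empirical mean plus $c_{t,N_a(t-1),a}$. Here $c_{t,n,a}\in[0,\infty]$ is a non-random array that may depend on $T$, $K$ and $\gamma$. Unpulled arms have infinite index, and ties are broken by label or uniformly at random. This covers Chen and Lu's UCB$^\tau$, whose bonus is $(\alpha_a\log t/n)^\tau$, for all tunings, as well as UCB$^\infty$.

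**Theorem 4.** *Fix $K$ and $\gamma$. Uniformly over deterministic-bonus policies, as $T\to\infty$,*
$$\sup_{\phi\in\Psi_K(\gamma)}\frac{R_T}{\Delta_{\max}}\ge(2\gamma^2-o(1))(K-1)\log T .$$

*Proof.* Let $G$ be the left side and put $n=\lfloor G/(K-1)\rfloor+1$. We may assume $n<T$. Let $\bar c\ge0$ bound all finite bonuses up to time $T$.

For $B>\bar c$, consider $\phi=(\delta_0,\delta_{-B},\dots,\delta_{-B})$. The policy plays an arm with infinite index if there is one, and arm 1 otherwise. Its actions therefore do not depend on $B$. Some $a\ne1$ has $\mathbb E_\phi N_a(T)\le n$, so $\mathbb P_\phi(N_a(T)\le n)\ge1/(n+1)$.

Replace the rewards of arm $a$ by $BZ_i$, with $Z_i$ i.i.d. $\mathcal N(1,\gamma^2)$. The new instance is in $\Psi_K(\gamma)$ and has $\Delta_{\max}\le2\Delta_{\min}$. Use the same tie-breaking in both runs. They coincide if $N_a(T)\le n$ on $\phi$ and the first $n$ running means of the $BZ_i$ are below $-\bar c$. These two events are independent.

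As $B\to\infty$, the probability of the second tends to $p_n$, the probability that the first $n$ partial sums of the $Z_i$ are negative. A sequence with negative sum has a cyclic shift whose partial sums are all negative: start just after the last maximum of its partial sums. Hence, for some $c_\gamma>0$,
$$p_n\ge\tfrac1n\,\mathbb P(Z_1+\dots+Z_n<0)\ge c_\gamma\,n^{-3/2}e^{-n/(2\gamma^2)}.$$
By (1), $2(K-1)n\ge2G\ge(T-n)p_n/(n+1)$. This forces $n\ge(2\gamma^2-o(1))\log T$, and $G\ge(K-1)(n-1)$. ∎

### 3.4 Discounted regret near 0

Chen and Lu also study the discounted regret
$$R^\lambda=\sum_{t\ge1}e^{-\lambda t}(R_t-R_{t-1})=(1-e^{-\lambda})\sum_{t\ge1}e^{-\lambda t}R_t .$$
Since $(1-e^{-\lambda})\sum_te^{-\lambda t}\log t\sim\log(1/\lambda)$ as $\lambda\downarrow0$, Theorem 1 has the following consequence.

**Corollary.** *On every instance of $\mathcal V_K(\gamma)$, the anytime policy satisfies $R^\lambda/\log(1/\lambda)\to\kappa^{-1}\sum_{a\ne\ast}\Delta_a$. No policy consistent on this class has a smaller limit inferior on any of its instances.*

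## 4 Risk Analysis

Exploring at a rate below $1/\kappa$ on even one instance causes polynomial regret on another.

**Theorem 5.** *Let $0\le\alpha<1/\kappa$. Suppose an anytime policy satisfies*
$$\limsup_{T\to\infty}\mathbb P_\phi\big(N_a(T)\le\alpha\log T\big)>0$$
*for some $\phi\in\mathcal V_K(\gamma)$ and $a\ne\ast$. Then for each $b<1-\alpha\kappa$ there is $\phi'\in\mathcal V_K(\gamma)$ with $\limsup_T R_T(\phi')/T^b=\infty$.*

*Proof.* Choose $\rho<e^{-\kappa}$ with $1+\alpha\log\rho>b$, and take $\phi'$ from Lemma 2. By (5), for large $T$,
$$\mathbb E_{\phi'}S_T\ge(T-\alpha\log T)\,T^{\alpha\log\rho}\,\mathbb P_\phi\big(N_a(T)\le\alpha\log T\big).$$
The claim follows from (1). ∎

A consistent policy therefore has $\mathbb P_\phi(N_a(T)>\alpha\log T)\to1$ for every $\alpha<1/\kappa$. This proves Theorem 1(a).

## 5 Discussion

| Class | Policies | Coefficient of $(K-1)\log T$ | Large $\gamma$ |
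|---|---|---|---|
| $\Psi_K(\gamma)$ | deterministic bonus | at least $2\gamma^2$ | at least $2\gamma^2$ |
| $\mathcal V_K(\gamma)$ | all | $1/\log(1+\gamma^{-2})$ | $\sim\gamma^2$ |
| $\Psi_K(\gamma)$ | all | $1/\kappa_\Psi$ | $\sim\gamma^2/2$ |

*Table 1: Best worst-case normalized regret.*

**The hardest alternative.** With only two moments, the hardest alternative is a distant prize of probability about $1/(1+\gamma^2)$. It is available at every instance, which explains why the rate in Theorem 1 is the same everywhere. For large $\gamma$, subGaussian tails exclude a prize this rare. The mirror pair $\mathcal N(\mp1,\gamma^2)$ then becomes asymptotically extremal, so light tails are worth a further factor of two.

**Open problem.** For which $\gamma$ does $\kappa_\Psi$ have a closed form, and which laws are extremal?

## Appendix A: Related Works

The closest sharp result is due to Garivier, Kaufmann and Lattimore (2016). For two Gaussian arms with known variance $\sigma^2$ and known gap $\Delta$, they show that the optimal number of sub-optimal pulls is asymptotically $\sigma^2\log T/(2\Delta^2)$. The factor four in that model is theirs, and their policy also tests a challenger against a well-estimated leader. Theorem 3 shows that for large $\gamma$ this factor survives with $K$ arms, arbitrary subGaussian laws and no knowledge of scale, and that it disappears as $\gamma\to0$. Bubeck, Perchet and Rigollet (2013) had shown that a known gap does not permit bounded regret. General information lower bounds go back to Burnetas and Katehakis (1996) and Graves and Lai (1997).

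Scale-free logarithmic regret is known for Gaussian arms (Cowan et al., 2018) and under bounded kurtosis (Lattimore, 2017). For heavy tails, Bubeck, Cesa-Bianchi and Lugosi (2013) and Agrawal et al. (2021) use a known moment bound, which fixes the scale. Without restrictions of some kind, logarithmic regret is impossible (Ashutosh et al., 2021; Hadiji and Stoltz, 2023). Mixing in a distant reward, as in Lemma 2, is the standard device behind such impossibility results. Genalti and Metelli (2026) and Gupta et al. (2026) study policies that are given no moment or scale parameters. We know of no earlier optimal constant under a noise-gap ratio constraint.

Lemma 1 belongs to the line of sharp mean estimators of Catoni (2012), Lee and Valiant (2022), and van Parys and Zwart (2026). Lee and Valiant's estimator already needs no variance parameter. Its two-sided radius, about $\sigma\sqrt{2\log T/n}$, reaches $\sigma/\gamma$ only at $n\approx2\gamma^2\log T$. Inequality (2) is a pointwise counterpart of Nishiyama's (2020) Hellinger bound. Algorithm 1 adapts the halving methods of Even-Dar et al. (2006) and Karnin et al. (2013).

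## Appendix B: Technical Results

**Fact B.1** (Ming et al., 2026, Theorem 3.3). *Let $E_1,\dots,E_n$ be independent and nonnegative, with means at most $1$. For $y>0$,*
$$\mathbb P\Big(\max_{0\le w\le1}\prod_{i=1}^n(1-w+wE_i)\ge y\Big)\le1/y .$$

We recall their argument. Let $e_j$ be the $j$th elementary symmetric polynomial and $\bar e_j=e_j(E)/\binom nj$. The product is a convex combination of $\bar e_0=1,\bar e_1,\dots,\bar e_n$. Writing $E_{-i}$ for the variables other than $E_i$,
$$\bar e_{j+1}-\bar e_j=\frac{\sum_i(E_i-1)\,e_j(E_{-i})}{(j+1)\binom n{j+1}}.$$
The indicator $I_j=\mathbf 1\{\max_{l\le j}\bar e_l<y\}$ is nonincreasing in each $E_i$. Chebyshev's association inequality gives $\mathbb E[(E_i-1)I_j\mid E_{-i}]\le0$, so $\mathbb E[(\bar e_{j+1}-\bar e_j)I_j]\le0$. The sequence stopped on first reaching $y$ thus has final mean at most $1$, and Markov's inequality applies.

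**Fact B.2** (Dupuis and Ellis, 1997, Section 1.4). *KL is jointly lower semicontinuous under weak convergence. For $P$-integrable $f$, $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$.*

**Fact B.3** (Dembo and Zeitouni, 1998, Section 2.1). *For $n$ i.i.d. draws from a law $Q$ on $d$ points, the frequency vector lies in a set $\Gamma$ with probability at most $(n+1)^d\exp(-n\inf_{v\in\Gamma}\mathrm{KL}(v\|Q))$.*

**Fact B.4** (Massart, 1990). *The empirical distribution function of $n$ i.i.d. real samples satisfies $\mathbb P(\|\hat F-F\|_\infty>\zeta)\le2e^{-2n\zeta^2}$.*

**Fact B.5** (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). *If $\phi$ and $\phi'$ differ only at arm $a$, then for every event $E$ determined by the first $T$ rounds,*
$$\mathbb P_\phi(E)+\mathbb P_{\phi'}(E^c)\ge\tfrac12\exp\big(-\mathbb E_\phi N_a(T)\,\mathrm{KL}(P_a\|P_a')\big).$$

## Appendix C: Proofs in Section 3

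### C.1 Upper bounds in Theorems 1 and 2

Fix an instance in $\mathcal V_K(\gamma)$ and write $\Delta=\Delta_{\min}$. All estimates are defined on the underlying sample sequences, whether or not the algorithm computes them. No independence between steps is used.

**Lemma 3.** *Halve$(n)$ returns a sub-optimal arm with probability at most $e^{-\kappa n/18}$. Beyond the first $n$ samples of each arm, it reads at most $3K\lceil36/\kappa\rceil$ samples in total.*

*Proof.* By (3), each one-sided error larger than $\Delta/3$ in round $j$ has probability at most $p_j=e^{-\kappa n/18-2j}$. If $\ast$ is removed in that round, then either it is underestimated by more than $\Delta/3$, or at least $K/2^j$ arms are overestimated by more than $\Delta/3$. Markov's inequality, applied to the count over all arms, bounds the probability by $(1+2^j)p_j$. Now use $\sum_{j\ge1}(1+2^j)e^{-2j}<1$. The sample count follows from $\sum_{j=1}^{\lceil\log_2K\rceil}\lceil K/2^{j-1}\rceil\le3K$. ∎

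**Lemma 4.** *Let $r=(1-1/L)\Delta$ and $0<\eta\le\min(1,\kappa/\xi)$. Suppose that for every arm, every integer $N\ge L/\xi$ and every $0\le x\le\xi N$,*
$$\mathbb P(U_{N,x}<\mu_a-r)\le e^{-x},\qquad\mathbb P(U_{N,x}>\mu_a+r)\le e^{-\eta(\xi N-x)}. \tag{6}$$
*Then Certify$(L)$ errs with probability at most $4e^{-L}$. If it reads $\nu_a$ samples of arm $a$, then $Z=\sum_{a\ne\ast}(\nu_a-\lceil L/\xi\rceil)_+$ satisfies*
$$\mathbb EZ\le CKh/\eta^3,\qquad h=1+\gamma^2+1/\xi .$$

*Proof.* Define the Step 2 estimate $m_b$ for every arm $b$. Let $E$ be the event that $|m_b-\mu_b|\le\Delta/(2L)$ for all $b$. By (3), $\mathbb P(E^c)\le2e^{-L}$. Write $U_{a,j}$ for the $j$th index of arm $a$ in Step 3, and note that $\xi n_j-(L+j)\ge j$.

*Error probability.* On $E\cap\{\ell\ne\ast\}$ we have $m_\ell<\mu_\ast-r$. Discarding $\ast$ then requires $U_{\ast,j}<\mu_\ast-r$ for some $j$. This has probability at most $\sum_{j\ge1}e^{-L-j}\le e^{-L}$. The call to Halve in Step 4 errs with probability at most $e^{-L}$. Together with $\mathbb P(E^c)$, the total is at most $4e^{-L}$.

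*Sample count.* Let $F=E\cap\{\ell=\ast\}$. Since $\kappa n\ge\eta L$, Lemma 3 gives $p:=\mathbb P(F^c)\le3e^{-\eta L/18}$. On $F$ we have $m_\ell>\mu_a+r$ for every $a\ne\ast$. The number of comparisons needed to discard all these arms is then at most
$$J=\sum_{a\ne\ast}\big(1+\#\{j\ge1:U_{a,j}>\mu_a+r\}\big).$$
By (6), $\mathbb EJ\le K(1+\sum_{j\ge1}e^{-\eta j})\le2K/\eta$. So Step 4 calls Halve with probability at most $p+2/(\eta L)$. The expected contributions to $Z$ are bounded as follows.

- Step 1 contributes at most $CKh$, by Lemma 3.
- Step 2 contributes only if $\ell\ne\ast$, hence at most $n'p\le CKhL^3p$.
- Step 3 contributes at most $\lceil2/\xi\rceil(2K/\eta+KLp)$.
- Step 4 contributes at most $CKhL\,(p+2/(\eta L))$.

Since $L^3p\le C/\eta^3$, the sum is at most $CKh/\eta^3$. ∎

For the choice (4), Lemma 1 and $\log(1+\theta^2\gamma^{-2})\ge\theta^2\kappa$ give (6) with $\eta=1$. For $L\ge2$ we also have
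$$h\le5(1+\gamma^2),\qquad \lceil L/\xi\rceil\le1+(L+6)/\kappa. \tag{7}$$

*Proof of the upper bound in Theorem 2.* Take $L=\max\{2,\log(T/H)\}$. By Lemma 4 and (7),
$$\mathbb ES_T\le(K-1)\lceil L/\xi\rceil+\mathbb EZ+4Te^{-L}\le H\log_+(T/H)+CK(1+\gamma^2),$$
where we used $H\le K(1+\gamma^2)$. Apply (1). ∎

*Proof of Theorem 1(b).* At most $I=1+\lfloor\sqrt{\log T}\rfloor$ epochs begin by time $T$. Let $L_i$, $\xi_i$ and $Z_i$ refer to epoch $i$. Because samples are reused, for $a\ne\ast$,
$$N_a(T)\le\max_{i\le I}\lceil L_i/\xi_i\rceil+\sum_{i\le I}\Big(Z_i+\lceil e^{i^2}\rceil\mathbf 1\{\text{epoch }i\text{ errs}\}\Big). \tag{8}$$
By Lemma 4, each summand has mean at most $CK(1+\gamma^2)$. By (7), the maximum is at most $1+(I^2+8)/\kappa$. ∎

### C.2 Proof of Theorem 3

We use the following compactness property. A sequence of laws whose means and subGaussian constants converge to finite limits has a weakly convergent subsequence. The limit law has the limiting mean and is subGaussian with the limiting constant. Indeed, the sequence is tight and every function $e^{uX}$ is uniformly integrable along it.

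Suppose $P\in\mathcal G^-(\gamma)$ has mean $-\Delta$ and $Q\in\mathcal G^+(\gamma)$ has mean $D$. Fact B.2 with linear $f$ gives
$$\mathrm{KL}(P\|Q)\ge\frac{(1+\Delta/D)^2}{2\gamma^2}. \tag{9}$$
The pair $\mathcal N(\mp1,\gamma^2)$ has divergence $2/\gamma^2$. Hence $1/(2\gamma^2)\le\kappa_\Psi\le2/\gamma^2$. By (9) and rescaling, the infimum defining $\kappa_\Psi$ may be restricted to
$$D=1,\qquad0<\Delta\le1. \tag{10}$$

The next lemma handles alternatives whose scale is much larger than that of the instance.

**Lemma 5.** *If $Q\in\mathcal G^+(\gamma)$, then $\mathrm{KL}(\delta_0\|Q)\ge\kappa_\Psi$.*

*Proof.* We may assume that $Q$ has mean $1$ and that $p=Q(\{0\})\in(0,1)$. By conditional Jensen, $Q_0=p\delta_0+(1-p)\delta_{1/(1-p)}$ is $\gamma$-subGaussian. For $0<t<1$, let $Q_t=(1-t)Q_0+t\delta_1$.

The function $2u^{-2}\log\mathbb E_{Q_t}e^{u(X-1)}$ extends continuously to $u=0$, where it equals $(1-t)\operatorname{Var}(Q_0)$. It is strictly below $\gamma^2$ everywhere, and it tends to $0$ as $|u|\to\infty$. Its supremum is therefore below $\gamma^2$.

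So for small $\varepsilon>0$, the shift of $Q_t$ by $-\varepsilon$ lies in $\mathcal G^+(\gamma)$. Pairing it with $\delta_{-\varepsilon}\in\mathcal G^-(\gamma)$ gives $\kappa_\Psi\le-\log((1-t)p)$. Let $t\downarrow0$. ∎

**Lemma 6.** *For each $0<\xi<\kappa_\Psi$ there are $g>\gamma$, $\eta>0$, $n_0$ and statistics $U_n$ with the following property. For every $r>0$, every $gr$-subGaussian law with mean $\mu$, and $n\ge n_0$ i.i.d. samples,*
$$\mathbb P(U_n<\mu-r)\le e^{-\xi n},\qquad\mathbb P(U_n>\mu+r)\le e^{-\eta\xi n}.$$

*Proof.* Fix $\xi<\xi'<\kappa_\Psi$. For an integer $q\ge2$, cut $\mathbb R$ at the points $i/q$, $|i|\le q^2$, into $d=2q^2+2$ cells, each containing its finite right endpoint. Write $[Q]$ for the vector of cell probabilities of a law $Q$.

Let $\mathcal P_q$ be the set of $(\gamma+1/q)$-subGaussian laws whose mean is within $1/q$ of $-1$. Let $\Gamma_q$ be the set of probability vectors within $\ell^1$-distance $1/q$ of $[P]$ for some $P\in\mathcal P_q$.

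*Step 1: separation.* We claim that for some $q$,
$$\mathrm{KL}(v\|[Q])\ge\xi'\quad\text{for all }v\in\Gamma_q\text{ and }Q\in\mathcal G^+(\gamma+1/q). \tag{11}$$
Otherwise, choose violating $v_q$ and $Q_q$ for every $q$, with $P_q\in\mathcal P_q$ witnessing $v_q\in\Gamma_q$. Put $\tilde P_q=\sum_Av_q(A)\,Q_q(\cdot\mid A)$, summing over the cells with $v_q(A)>0$. Then
$$\mathrm{KL}(\tilde P_q\|Q_q)=\mathrm{KL}(v_q\|[Q_q])<\xi'.$$
Let $D_q$ be the mean of $Q_q$. Along a subsequence, $P_q$ converges weakly to some $P\in\mathcal G^-(\gamma)$ and $D_q\to D\in[0,\infty]$. We may also assume that $Q_q$, rescaled by $1/D_q$, converges weakly to some $\bar Q\in\mathcal G^+(\gamma)$. The distribution functions of $\tilde P_q$ and $P_q$ agree within $1/q$ on the grid, so $\tilde P_q$ also converges to $P$. There are three cases.

- If $D=0$, then $Q_q\to\delta_0$, and $\mathrm{KL}(P\|\delta_0)=\infty$.
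- If $0<D<\infty$, then $Q_q$ converges to a law in $\mathcal G^+(\gamma)$, so the limit pair has divergence at least $\kappa_\Psi$.
- If $D=\infty$, rescale both laws by $1/D_q$, which preserves KL. The limit pair is $(\delta_0,\bar Q)$, whose divergence is at least $\kappa_\Psi$ by Lemma 5.

Each case contradicts lower semicontinuity. Fix $q$ satisfying (11), and put $g=\gamma+1/(2q)$.

*Step 2: the statistic.* Choose $\varepsilon>0$ with $(1-\varepsilon)\xi'>\xi$. Let $\bar X$ be the average of the first $n_1=\lceil\varepsilon n\rceil$ samples, and let $n_2=n-n_1$. Say that a level $m$ is *rejected* if $m>\bar X$ and the cell frequencies of
$$Y_i=\frac{X_i-m}{m-\bar X},\qquad n_1<i\le n,$$
belong to $\Gamma_q$. Let $U_n$ be the supremum of the rational levels that are not rejected.

*Step 3: underestimation.* Take a rational $m<\mu-r$. Conditionally on any value $\bar X<m$, the $Y_i$ are i.i.d. with a law in $\mathcal G^+(g)$. By (11) and Fact B.3, for large $n$,
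$$\mathbb P(U_n<m)\le\mathbb P(m\text{ is rejected})\le(n_2+1)^de^{-\xi'n_2}\le e^{-\xi n}.$$
Let $m\uparrow\mu-r$.

*Step 4: overestimation.* Let $0<\zeta<1$. Suppose that $|\bar X-\mu|\le\zeta r$, and that the last $n_2$ samples satisfy $\|\hat F-F\|_\infty\le\zeta$. For every $m\ge\mu+r$ we then have $m-\bar X\ge(1-\zeta)r$.

The conditional law of $Y_i$ is therefore $g/(1-\zeta)$-subGaussian, with mean within $\zeta/(1-\zeta)$ of $-1$. Its cell probabilities are within $\ell^1$-distance $2d\zeta$ of the observed frequencies. For a small $\zeta$ depending only on $q$ and $\gamma$, all these levels are rejected simultaneously. By the subGaussian tail bound and Fact B.4,
$$\mathbb P(U_n>\mu+r)\le2e^{-n_1\zeta^2/(2g^2)}+2e^{-2n_2\zeta^2}.$$
This is at most $e^{-\eta\xi n}$ for small $\eta$ and large $n$. None of these choices depends on $r$ or on the law. ∎

*Proof of Theorem 3(a), upper bound.* Use $U_{n,x}=U_n$ from Lemma 6 in Certify, and decrease $\eta$ so that $\eta\le\min(1,\kappa/\xi)$. Choose $L_0\ge2$ with $\gamma/(1-1/L_0)\le g$ and $L_0/\xi\ge n_0$. Then (6) holds throughout $\Psi_K(\gamma)$ for all $L\ge L_0$. Lemma 4 and (8) give $\mathbb EN_a(T)\le\log T/\xi+O(\sqrt{\log T})$ uniformly over the class. Apply (1) and let $\xi\uparrow\kappa_\Psi$.

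*Lower bound.* Take a pair $P,Q$ satisfying (10) with finite divergence, and a policy with worst-case normalized regret $G$. On $\phi=(\delta_0,P,\dots,P)\in\Psi_K(\gamma)$, some $a\ne1$ has $\mathbb E_\phi N_a(T)\le G/(K-1)$.

Replace the law of arm $a$ by $Q$. The new instance $\phi'$ has $\Delta_{\min}=1$ and $\Delta_{\max}\le2$, and all its arms are $\gamma$-subGaussian. So $\phi'\in\Psi_K(\gamma)$ and $\mathbb E_{\phi'}S_T\le2G$. Fact B.5 with $E=\{N_a(T)>T/2\}$, together with Markov's inequality, gives
$$\frac{6G}T\ge\frac12\exp\Big(-\frac{G\,\mathrm{KL}(P\|Q)}{K-1}\Big).$$
Hence $\liminf_T M_T(\Psi_K(\gamma))/\log T\ge(K-1)/\mathrm{KL}(P\|Q)$. Optimize over the pair. ∎

*Proof of Theorem 3(b).* We have already shown $\kappa_\Psi\le2/\gamma^2$. Part (a), Theorem 2 and the inclusion $\Psi_K(\gamma)\subset\mathcal V_K(\gamma)$ give $\kappa_\Psi\ge\kappa$.

*Strict inequality.* Suppose $\kappa_\Psi=1/(2\gamma^2)$, and take a minimizing sequence satisfying (10). By (9), $\Delta\to0$, so the first law tends to $\delta_0$. A subsequence of the second laws converges to a $\gamma$-subGaussian law $Q$ with mean $1$. Lower semicontinuity gives $Q(\{0\})\ge e^{-1/(2\gamma^2)}$. But $Q\ne\delta_0$, so
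$$Q(\{0\})<\mathbb E_Qe^{-X/\gamma^2}\le e^{-1/(2\gamma^2)},$$
a contradiction.

*Small $\gamma$.* The admissible pair $P=\mathcal N(-\gamma^2,\gamma^6)$, $Q=\mathcal N(1,\gamma^2)$ has divergence
$$\frac{(1+\gamma^2)^2}{2\gamma^2}+2\log\frac1\gamma+\frac{\gamma^4-1}2=\frac{1+o(1)}{2\gamma^2}.$$
This matches the bound $\kappa_\Psi\ge1/(2\gamma^2)$.

*Large $\gamma$.* The polynomial $1-z+z^4$ exceeds $1/2$ on $\mathbb R$. Together with Taylor's theorem at zero, this gives
$$\log(1-z+z^4)\ge-z-z^2/2-C|z|^3\qquad\text{for all }z\in\mathbb R .$$
Let $\gamma\ge1$, take any pair satisfying (10), and put $z=2(X-1)/\gamma^2$. SubGaussian moment bounds give $\mathbb E_Q(1-z+z^4)\le1+C\gamma^{-4}$ and
$$-\mathbb E_Pz=\frac{2(1+\Delta)}{\gamma^2},\qquad\frac{\mathbb E_Pz^2}2\le\frac{2\Delta^2}{\gamma^2}+\frac8{\gamma^4},\qquad\mathbb E_P|z|^3\le\frac C{\gamma^3}.$$
Fact B.2 with $f=\log(1-z+z^4)$ now yields
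$$\mathrm{KL}(P\|Q)\ge\frac{2(1+\Delta-\Delta^2)}{\gamma^2}-\frac C{\gamma^3}\ge\frac2{\gamma^2}-\frac C{\gamma^3}.$$
Combined with $\kappa_\Psi\le2/\gamma^2$, this gives $1/\kappa_\Psi=\gamma^2/2+O(\gamma)$. ∎
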